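\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sharp oracle inequalities and the critical likelihood power for misspecified sparse linear regression with random design and unknown error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the posterior in high-dimensional linear regression with unknown error variance satisfies an oracle inequality with leading constant one for the out-of-sample risk. The covariates are Gaussian with an arbitrary covariance. The response needs only a finite variance and a small-ball condition, so it may be nonlinear, heteroscedastic and heavy-tailed. For every symmetric unimodal product prior, draws from the fractional posterior with power $\alpha<1/2$ satisfy a sharp oracle inequality, whose remainder is determined by prior mass. For scaled Student and spike-and-slab priors that charge $d^{-\gamma}$ per active coefficient, the critical power is $\max\{1/2,\gamma/4\}$. Above it, the posterior can predict worse than the zero vector by a constant factor. This answers a question of Mai (2024). The critical powers of the two priors used there are $3/4$ and $1/2$, so the regular posterior is sharp for neither. It becomes sharp after a polynomial reduction of the Student scale.
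\end{abstract}

\tableofcontents

\section{Introduction}

Consider the working model
\[
Y_i=X_i^\top\theta+\sigma\epsilon_i,\qquad \epsilon_i\sim N(0,1),\qquad i=1,\dots,n,
\]
with random covariates $X_i\in\R^d$, $d\ge n$, and unknown $(\theta,\sigma)$. We use it to form a likelihood, without supposing that it generated the data. A vector $\theta$ is judged by its risk $R(\theta)=\E(Y_1-X_1^\top\theta)^2$. With $f_0$ the true regression function, an oracle inequality is called \emph{sharp} if it reads
\begin{equation}\label{eq:sharp}
\E[X_1^\top\theta-f_0(X_1)]^2\le \E[X_1^\top\theta^*-f_0(X_1)]^2+C\varepsilon_n,
\quad\text{that is,}\quad R(\theta)\le R(\theta^*)+C\varepsilon_n ,
\end{equation}
where $\theta^*$ is a sparse comparator and $\varepsilon_n$ is of order $\|\theta^*\|_0\log(d)/n$. When the approximation error does not vanish, only a leading constant equal to one shows that a method eventually predicts as well as the best sparse vector.

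Several frequentist methods are known to be sharp. Lasso and Slope are sharp for the in-sample loss under restricted eigenvalue conditions \cite{KLT,BLT}. With fixed design and known variance, exponentially weighted averages are sharp in expectation at temperatures corresponding to likelihood powers $\alpha\le1/2$ \cite{LB,DT08,RT}. With random design, sharp bounds in expectation hold for predictors averaged over all sample sizes \cite{DT12,Ger}. They were recently obtained for the exponentially weighted average itself, over a finite dictionary with bounded loss \cite{HRW}. These results on exponential weights rely on averaging, and for general dictionaries such averages are suboptimal in probability \cite{Aud,LM}. The bound in probability of \cite{AL} takes as comparator a minimizer of $R$ over all of $\R^d$, and is informative when that minimizer is sparse.

For the posterior distribution, the fixed-design oracle inequalities of \cite{CSV,GVZ} have leading constants larger than one. The general theory of misspecified and fractional posteriors \cite{KV,BPY,AR} either needs a convexity-type condition around the comparator or has different losses on the two sides. Under heteroscedasticity, regular posteriors in linear models have been observed to overfit badly \cite{GvO}. Mai \cite{Mai} treats random design and unknown variance together, states non-sharp oracle inequalities for a scaled Student prior, and asks whether a sharp one holds. That paper also considers a spike-and-slab prior.

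We show that the answer depends on the likelihood power, and we locate the transition for Gaussian designs. For $\alpha<1/2$, a single posterior draw satisfies an inequality of the form \eqref{eq:sharp} with high probability, for every symmetric unimodal product prior (Corollary \ref{cor:half}). We assume no eigenvalue condition, no model for the response, and no optimality of $\theta^*$. If the prior charges $d^{-\gamma}$ per active coefficient, the range extends to
\[
\alpha<\alpha_c=\max\{1/2,\ \gamma/4\}
\]
(Theorem \ref{thm:main} and its corollaries). For $\alpha>\alpha_c$, inequality \eqref{eq:sharp} fails with every remainder tending to zero, already in a Gaussian linear model (Theorem \ref{thm:lower}).

The proof has three main ingredients. First, a coupling based on Strassen's theorem \cite{Str} makes the design nearly independent of an arbitrary response, outside a subspace of polylogarithmic dimension. It replaces the conditioning on a single direction that is familiar from single-index models \cite{PV}. Second, moving a draw towards $\theta^*$ costs little prior mass, so posterior draws obey an approximate first-order condition. This plays the role that convexity plays in \cite{KLT} and that line segments play in \cite{Aud}. Third, a partial averaging argument, in the spirit of Kahane's convexity inequality \cite{Kah}, limits the amount of noise that a draw can fit.

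Section \ref{sc:model} describes the posterior and the priors. Section \ref{sc:frac} gives the two main theorems, and Section \ref{sc:reg} applies them to the regular posterior and to spike-and-slab priors. Section \ref{sc:conc} lists what remains open. Appendix \ref{sc:proofs} contains the proofs.

\section{Model and method}\label{sc:model}

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\|\theta\|_0$ for the size of the support of $\theta$. On $\R^n$ we put $\ip{x}{y}_n=x^\top y/n$ and $\|x\|_n^2=\ip xx_n$. The orthogonal projections onto a subspace $V$ and onto its complement are $P_V$ and $P_V^\perp$.

\subsection{Model}
The pairs $(X_i,Y_i)$ are i.i.d., and $R_n(\theta)=n^{-1}\sum_i(Y_i-X_i^\top\theta)^2$. As in \cite{Mai}, the parameters are independent a priori and $\sigma^2\sim IG(a,b)$. Here $a>0$ is fixed and $e^{-n}\le b\le1$. We raise the Gaussian likelihood to a power $\alpha\in(0,1]$ and integrate out $\sigma$, which gives
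\begin{equation}\label{eq:post}
\Pi_{n,\alpha}({\rm d}\theta)\propto\{R_n(\theta)+b_n\}^{-N}\pi_\theta({\rm d}\theta),
\qquad N=\frac{\alpha n}2+a,\quad b_n=\frac{2b}{\alpha n}.
\end{equation}
The regular posterior is $\Pi_n=\Pi_{n,1}$.

\subsection{Prior specification}
Let $\pi_1$ be a probability measure on $\R$ made of a possible atom at zero and an even density $\varphi$ that is non-increasing on $(0,\infty)$. It may depend on $n$ and $d$. Put $\pi_0=\pi_1^{\otimes d}$. The prior $\pi_\theta$ is $\pi_0$ conditioned on $\mathcal B=\{\|\theta\|_1\le C_1\}$, where $d\le C_1\le\infty$. We define
\[
H(\theta^*)=\sum_{j:\theta_j^*\ne0}\log\frac{\sqrt n}{\varphi(1+|\theta_j^*|)},\qquad
m_k(\theta)=\sum_{j=1}^d\min\{1,\sqrt n|\theta_j|\}^k,\qquad \bar m=\int m_2\dd\pi_0 .
\]
Thus $H$ is the prior cost of a comparator, and $m_2\le m_1$ are soft counts of the active coefficients. Since $\varphi(1)\le1/2$, we have $\|\theta^*\|_0\le H(\theta^*)$ for $n\ge2$.

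Our main example is the scaled Student prior of \cite{DT08,DT12},
\begin{equation}\label{eq:student}
\varphi(x)=\frac{2\tau^3}{\pi(\tau^2+x^2)^2},\qquad \tau=\frac{\tau_0}{d^{\gamma/3}\sqrt n},\qquad \gamma\ge3,
\end{equation}
with $\tau_0>0$ fixed. The choice in \cite{Mai} is $\tau=(C_{\rm x}\sqrt{nd})^{-1}$, where $C_{\rm x}^2$ bounds $\E\|X_1\|^2$. For standardized covariates $C_{\rm x}^2$ is of order $d$, so this is the case $\gamma=3$.

\section{Results for the fractional posterior}\label{sc:frac}

\subsection{Assumptions}
Fix a constant $M\ge1$.

\begin{assume}\label{as:design}
$X_1\sim N(0,\Sigma)$ with $\max_j\Sigma_{jj}\le M$.
\end{assume}

The matrix $\Sigma$ is unknown and may be singular.

\begin{assume}\label{as:response}
$\E Y_1^2<\infty$, and $\PP(|Y_1-X_1^\top\theta|\le y)\le My$ for all $\theta\in\R^d$ and $y>0$.
\end{assume}

This replaces a lower bound on the error variance. It covers every square-integrable response $f_0(X_1)+\sigma(X_1)\epsilon_1$ in which $\sigma(\cdot)$ is bounded below and $\epsilon_1$ is independent of $X_1$ with a bounded density. It also covers every response with values in $\{-1,1\}$.

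\begin{rmk}\rm
A bound on $\E\|X_1\|^2$, which is the design assumption of \cite{Mai}, cannot by itself control $R$. Suppose that the only nonzero covariate equals $\sqrt n$ with probability $1/n$ and vanishes otherwise, and that its coefficient is $\pm1$. With probability at least $1/4$ the sample carries no information on the sign. Every method therefore has expected excess risk at least $1/4$ for one of the two signs. Our proofs use no result of \cite{Mai}.
\end{rmk}

\subsection{Sharp oracle inequalities}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:design} and \ref{as:response} hold, and let $\alpha\in(0,1]$ and $\beta\ge0$ satisfy
\[
\alpha<\max\{1/2,\ (1+\beta)/4\}.
\]
There are constants $\lambda\ge1$ and $C,c>0$, depending only on $(\alpha,\beta,a,M)$, with the following property. Let $\|\theta^*\|_1\le C_1/2$, $R(\theta^*)\le M$ and $1\le t\le\log n$, and put
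\[
\varepsilon_n=\frac{H(\theta^*)+\Lambda+\log d+t\log n}{n},\qquad
\Lambda=\log\int e^{\lambda m_2}\,d^{\beta m_1}\dd\pi_0 .
\]
If $\varepsilon_n\le c$, then
\begin{equation}\label{eq:main}
\E\,\Pi_{n,\alpha}\bigl\{\theta:\ R(\theta)>R(\theta^*)+C\varepsilon_n\bigr\}
\le Ce^{-t}+\PP\{R_n(\theta^*)>M\}.
\end{equation}
\end{theorem}

The last probability is at most $R(\theta^*)/M$. It is $O(1/n)$ when $R(\theta^*)\le M/2$ and the residual of $\theta^*$ has a bounded fourth moment. The posterior does not depend on $\theta^*$, so one may choose $\theta^*$ to minimize $R(\theta^*)+C\varepsilon_n$ among the admissible vectors.

\begin{cor}\label{cor:half}
For $\alpha<1/2$, Theorem \ref{thm:main} holds with
\[
\varepsilon_n=\{H(\theta^*)+\bar m+\log d+t\log n\}/n .
\]
\end{cor}

\begin{cor}\label{cor:student}
For the prior \eqref{eq:student} and $\alpha\in(0,1]$ with $\alpha<\gamma/4$, Theorem \ref{thm:main} holds with
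\[
\varepsilon_n=\frac{(\|\theta^*\|_0+1)\log(d+\|\theta^*\|_\infty)+t\log n}{n}
\]
and with constants depending only on $(\alpha,\gamma,\tau_0,a,M)$.
\end{cor}

For $1\le\|\theta^*\|_0\le d^{1-\delta}$, polynomially bounded coefficients and fixed $t$, this remainder has the minimax order of the well-specified problem \cite{BLT}.

\subsection{Optimality of the range of powers}

\begin{theorem}\label{thm:lower}
Let $\log n=o(\log d)$ and $\log d=o(n)$. Suppose that, for some $\gamma\ge1$, the priors satisfy
\begin{equation}\label{eq:index}
\bar m=O(1),\qquad \pi_1\{|x|>n^{-2}\}\le d^{-\gamma+o(1)},\qquad \varphi(2)\ge d^{-\gamma-o(1)} .
\end{equation}
Let $\max\{1/2,\gamma/4\}<\alpha\le1$. Then there are $c>0$ and centered Gaussian laws of $(X_1,Y_1)$ with $R(0)=1$, which satisfy Assumptions \ref{as:design} and \ref{as:response} with $M=2$ for large $n$, such that
\[
\Pi_{n,\alpha}\{\theta:\ R(\theta)\le(1+c)R(0)\}\longrightarrow0\quad\text{in probability.}
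\]
\end{theorem}

These laws follow a linear model with homoscedastic Gaussian errors and a dense coefficient vector. The prior \eqref{eq:student} satisfies \eqref{eq:index}, so its critical power is $3/4$ under the tuning of \cite{Mai}.

\begin{rmk}\rm
Here is an informal explanation of the two thresholds. Let $u=\Sigma^{1/2}(\theta-\theta^*)$, and split the empirical covariance between $X_1^\top(\theta-\theta^*)$ and the residual of $\theta^*$ into signal and noise. The first-order condition says that their sum is at least $\|u\|^2$. If $R(\theta)>R(\theta^*)$, the signal is below $\|u\|^2/2$, so the noise exceeds $\|u\|^2/2$. A posterior of power $\alpha$ fits noise of size at most $\alpha\|u\|^2$, which gives the threshold $1/2$. Moreover, the gain in tempered log-likelihood of such a $\theta$ is at most $4\alpha$ times the large deviation cost of its noise. The prior charges at least $\gamma$ times that cost, which gives $\gamma/4$.
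\end{rmk}

\section{Results for the regular posterior and for other priors}\label{sc:reg}

\subsection{The regular posterior}

\begin{cor}\label{cor:regular}
Use the prior \eqref{eq:student}. If $\gamma>4$, then $\Pi_n$ satisfies \eqref{eq:main} with the remainder of Corollary \ref{cor:student}. If $3\le\gamma<4$, then the conclusion of Theorem \ref{thm:lower} holds for $\Pi_n$.
\end{cor}

For example, replacing $\tau=d^{-1}n^{-1/2}$ by $\tau=d^{-3/2}n^{-1/2}$ makes the regular posterior sharp without changing the order of the remainder. The threshold $\gamma=4$ does not depend on the degree of heteroscedasticity. So the overfitting described in \cite{GvO} cannot make this posterior fall behind a sparse comparator when the design is Gaussian.

\subsection{Spike-and-slab priors}

Let $\pi_1=pN(0,v_1)+(1-p)N(0,v_0)$, where $v_1>0$ is fixed, $0\le v_0\le1/(nd)$, and $d^{-\gamma}/2\le p\le d^{-\gamma}$ for some $\gamma\ge1$. The choice $p=1-e^{-1/d}$ of \cite{Mai} has $\gamma=1$, and hence critical power $1/2$ by the next result.

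\begin{cor}\label{cor:slab}
Let $\alpha\in(0,1]$. Suppose that $\alpha<1/2$, or that $\alpha<\gamma/4$ and $v_0\le1/(nd^2)$. Then Theorem \ref{thm:main} holds with
\[
\varepsilon_n=\{(\|\theta^*\|_0+1)\log d+\|\theta^*\|^2+t\log n\}/n
\]
and with constants depending only on $(\alpha,\gamma,v_1,a,M)$. If $\alpha>\max\{1/2,\gamma/4\}$, the conclusion of Theorem \ref{thm:lower} holds.
\end{cor}

\section{Conclusion}\label{sc:conc}

Under Gaussian design, a posterior that learns the error variance predicts as well as the best sparse linear function, up to the usual remainder, for a nearly arbitrary response. This holds below the power $\alpha_c$ and can fail above it. We have not treated $\alpha=\alpha_c$. Our counterexample takes $d$ larger than every power of $n$, and the threshold may be higher when $d$ is a fixed power of $n$. It also remains open which non-Gaussian designs admit the same result.

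\appendix
\section{Proofs}\label{sc:proofs}

Enlarging the probability space if necessary, write $X_i=\Sigma^{1/2}Z_i$ with $Z_i\sim N(0,I_d)$, and put $\xi_i=Y_i-X_i^\top\theta^*$. Let $X,Z$ be the $n\times d$ sample matrices and $Y,\xi\in\R^n$ the sample vectors. Put $\mu=\E[\xi_1Z_1]$ and $\hat\sigma^2=R_n(\theta^*)$. To each $\theta$ we associate $u=\Sigma^{1/2}(\theta-\theta^*)$ and
\[
\Delta(u)=\|u\|^2-2\ip\mu u,\qquad Q(u)=\|Zu\|_n^2,\qquad \Gamma(u)=2\ip{\xi}{Zu}_n-Q(u).
\]
Then $\Delta=R(\theta)-R(\theta^*)$ is the excess risk, $\Gamma=R_n(\theta^*)-R_n(\theta)$ is the empirical gain, and
\begin{equation}\label{eq:id}
\Gamma+\Delta=\|u\|^2-Q+2\{\ip\xi{Zu}_n-\ip\mu u\}.
\end{equation}
The posterior has density $F/D$ with respect to $\pi_0$ on $\mathcal B$, where
\begin{equation}\label{eq:F}
F(\theta)=\Bigl(\frac{\hat\sigma^2+b_n}{R_n(\theta)+b_n}\Bigr)^N,\quad D=\int_{\mathcal B}F\dd\pi_0,\qquad
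\frac{N\Gamma}{\hat\sigma^2+b_n}\le\log F\le\frac{N\Gamma}{R_n(\theta)+b_n}.
\end{equation}

In the proof of Theorem \ref{thm:main} and in the lemmas, $K=n\varepsilon_n$. An unsubscripted $C$ depends only on $(\alpha,\beta,a,M)$, and not on the tolerances introduced along the way. The constant $c$ is chosen last. Since $\log n\le K\le cn$, we may take $n$ as large and $K/n$ as small as we need.

\subsection{Proofs for Section \ref{sc:frac}}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $\bar\xi_i$ be a point of $n^{-1}\mathbb Z\cap[-n,n]$ nearest to $\xi_i$, and put $\bar\sigma=\|\bar\xi\|_n$. Lemma \ref{lm:decouple} provides the following objects:
\begin{itemize}
\item a vector $\zeta\sim N(0,I_d)$ independent of $\bar\xi$;
\item deterministic subspaces $V_j$, $1\le j\le J=\lceil\log^2n\rceil$, of dimension at most $J^2$, with projections $P_j$, and a deterministic map $u\mapsto j(u)$;
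\item matrices $W_j$ with i.i.d.\ $N(0,P_j^\perp)$ rows, each independent of the corresponding pair $(\bar\xi,ZP_j)$.
\end{itemize}
Put $g_u=\bar\xi-ZP_{j(u)}u$ and $\delta_n=(\log n)^{-1/2}$. The lemma also gives an event $\Omega$ with $\PP(\Omega^c)\le Ce^{-t}+\PP(\hat\sigma^2>M)$ on which, for all $u$ and $j=j(u)$,
\begin{gather}
\max_l\|X_{\cdot l}\|_n^2\le4M,\qquad 1/C\le\hat\sigma^2\le M,\qquad\|\xi-\bar\xi\|_n\le1/n,\label{eq:E1}\\
\bigl|\ip\xi{Zu}_n-\ip\mu u-\bar\sigma\ip\zeta u/\sqrt n\bigr|\le C\bigl(\|u\|+\sqrt{Q(u)}\bigr)\sqrt{K/n},\label{eq:E2}\\
\|ZP_j^\perp u-W_ju\|_n\le C\delta_n\|u\|,\qquad
\bigl|\|g_u\|_n^2+\|P_j^\perp u\|^2-\bar\sigma^2-\Delta(u)\bigr|\le C\delta_n(1+\|u\|^2).\label{eq:E3}
\end{gather}
On $\Omega$ we also have $Q\le2\|\cdot\|^2$ on every $V_j$.

Call a data-dependent set $\mathcal S$ \emph{negligible} if $\E[\one_\Omega\Pi_{n,\alpha}(\mathcal S)]=O(1/n)$. By Jensen's inequality $\bar m\le\Lambda\le K$, so Lemma \ref{lm:denom} gives $D\ge e^{-C_0K}$ on $\Omega$ for a constant $C_0$. Therefore
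\begin{equation}\label{eq:first}
\E[\one_\Omega\Pi_{n,\alpha}(\mathcal S)]\le e^{C_0K}\int\E[\one_\Omega F(\theta)\one\{\theta\in\mathcal S\}]\,\pi_0({\rm d}\theta).
\end{equation}

\medskip\noindent\emph{Step 1: typical draws.}
Let $m=m_2$ if $\alpha<1/2$, and $m=m_1$ otherwise. Let $\epsilon\in(0,1)$ be a small constant, fixed in Steps 3 and 4 if $\alpha<1/2$, and in Step 5 otherwise. By Lemmas \ref{lm:typical} and \ref{lm:shrink}, outside a negligible set,
\begin{equation}\label{eq:typ}
\rho\le R_n(\theta)\le2M,\qquad\|u\|^2\le\kappa Q,\qquad(1-\epsilon/4)Q\le\Gamma+C_\epsilon(m+K)/n .
\end{equation}
The constants $\rho,\kappa>0$ do not depend on $\epsilon$. We call $\theta$ \emph{typical} if \eqref{eq:typ} holds; then $F\le e^{Cn}$ on $\Omega$. For a large constant $A$, chosen after $\epsilon$, let
\[
\mathcal O=\{\theta\in\mathcal B\text{ typical}:\ \Delta\ge0,\ \Gamma\ge A(m+K)/n\}.
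\]
If $A$ is large enough, \eqref{eq:typ} gives
\begin{equation}\label{eq:stat}
Q\le(1+\epsilon)\Gamma\quad\text{on }\mathcal O .
\end{equation}
Steps 3--5 show that $\mathcal O$ is negligible. Step 2 shows that this implies the theorem.

\medskip\noindent\emph{Step 2: draws with little empirical gain.}
Let $\theta$ be typical with $\Gamma<A(m+K)/n$. By \eqref{eq:F}, $F\le e^{A_1(m+K)}$ for a constant $A_1$. We set $\lambda=A_1+1$. Then $\int e^{\lambda m}\dd\pi_0\le e^K$; for $\alpha\ge1/2$ this uses $\beta>1$ and $\log d\ge\lambda$. Hence those $\theta$ with $m>(C_0+A_1+2)K$ have posterior mass at most $e^{-K}$ on $\Omega$.

For the others, \eqref{eq:typ} gives $F\le e^{A_2K}$ and $|\Gamma|+Q+\|u\|^2\le A_2K/n$ for a constant $A_2$. By \eqref{eq:id} and \eqref{eq:E2}, there is a constant $A_3$ such that $\Delta>A_3K/n$ forces
\[
\ip\zeta u>\|u\|\sqrt{2(C_0+A_2+1)K}.
\]
For fixed $\theta$ this has probability at most $e^{-(C_0+A_2+1)K}$. By \eqref{eq:first}, these $\theta$ form a negligible set.

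\medskip\noindent\emph{Step 3: $\alpha<1/2$ and small gains.}
Fix $\nu>0$ with $2\alpha(1+\nu/2)<1$. Let $\eta$ be small, $\epsilon\le\eta$ and $\bar v\le\eta$. Call $\theta$ \emph{regular} if $|Q-\|u\|^2|\le\eta\|u\|^2$. For fixed $\theta$, this fails with probability at most $2e^{-\eta^2n/8}$. For $v=2^iAK/n\le\bar v$, $i\ge0$, put
\[
\mathcal O_v=\mathcal O\cap\{v\le\Gamma<2v\},\qquad \mathcal C_v=\{\theta\in\mathcal B:\ \Delta\ge0,\ \|u\|^2\le4v\}.
\]
The set $\mathcal C_v$ is deterministic. By \eqref{eq:stat}, regular points of $\mathcal O_v$ satisfy $\|u\|^2\le(1+3\eta)\Gamma$, so they lie in $\mathcal C_v$. Define
\[
\tilde\Gamma=-\Delta+\frac{2\bar\sigma\ip\zeta u}{\sqrt n},\quad w=\frac{2N}{\bar\sigma\sqrt n},\quad
h=e^{N\tilde\Gamma/\bar\sigma^2},\quad f=h\,e^{\nu w\ip\zeta u-\nu(1+\nu/2)w^2\|u\|^2}.
\]
At regular points of $\mathcal C_v$, \eqref{eq:id} and \eqref{eq:E2} give $|\Gamma-\tilde\Gamma|\le5\eta v$ if $A$ is large. Also $|\hat\sigma^2+b_n-\bar\sigma^2|\le C/n$. So \eqref{eq:F} gives $F\ge e^{-C\eta nv}h$ at these points, and $F\le e^{C\eta nv}h$ at regular points of $\mathcal O_v$. At the latter points, since $\Delta\ge0$,
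\[
\log\frac fh\ge\frac{\nu N\Gamma}{\bar\sigma^2}\Bigl[1-5\eta-\frac{4N}n\Bigl(1+\frac\nu2\Bigr)(1+3\eta)\Bigr]\ge c_1nv .
\]
Because $4N/n\to2\alpha$, the constant $c_1>0$ can be taken the same for all small $\eta$.

Condition on $\bar\xi$, with $1/C\le\bar\sigma\le C$. Let $\zeta'$ be standard Gaussian with correlation $1/(1+\nu)$ with $\zeta$. The Gaussian moment generating function gives $\E[f(\theta,\zeta')\mid\zeta]=h(\theta,\zeta)$. On $\mathcal C_v$, $\log h$ is $C\sqrt{nv}$-Lipschitz in $\zeta$. By Lemma \ref{lm:compare},
\[
\int_{\mathcal C_v}f\dd\pi_0\le e^{c_1nv/2}\int_{\mathcal C_v}h\dd\pi_0
\]
except with probability $3e^{-nv/C}$. Choose $\eta$ with $C\eta\le c_1/8$. Combining the bounds above,
\[
\int_{\mathcal O_v\cap\,\rm regular}F\dd\pi_0\le e^{-c_1nv/4}D+\int_{\mathcal C_v\setminus\,\rm regular}h\dd\pi_0 .
\]
On $\mathcal C_v$ we have $h\le e^{w\ip\zeta u}$. By Cauchy--Schwarz, the last integral has expectation at most $2e^{Cn\bar v-\eta^2n/16}$ on $\Omega$. The same bound holds for the integral of $F$ over the irregular part of $\mathcal O_v$, where $F\le e^{Cn\bar v}$. Fix $\bar v$ with $C\bar v\le\eta^2/32$, divide by $D\ge e^{-C_0K}$ and sum over $v$. For large $A$, this shows that $\mathcal O\cap\{\Gamma\le\bar v\}$ is negligible.

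\medskip\noindent\emph{Step 4: $\alpha<1/2$ and gains of constant order.}
Let $\theta\in\mathcal O$ with $\Gamma>\bar v$. Then $\|u\|^2\le2\kappa M$. Put $j=j(u)$ and $v_\theta=\|P_j^\perp u\|^2$. By \eqref{eq:E3},
\[
\|g_u\|_n^2+v_\theta\ge\bar\sigma^2-o(1),\qquad\|g_u-W_ju\|_n^2\le\bar\sigma^2-\bar v+o(1).
\]
If $v_\theta<\underline v\le\bar v/4$, this forces $\|W_ju\|_n\ge\bar v/C$. For any prescribed $B$, that event has probability at most $e^{-Bn}$ when the constant $\underline v$ is small. By \eqref{eq:first} we may therefore assume $v_\theta\ge\underline v$.

Partition $\{\theta\in\mathcal B:\|u\|^2\le2\kappa M,\ v_\theta\ge\underline v\}$ into at most $e^{C\log^5n}$ deterministic cells. On each cell, $j$ is constant and $(P_ju,v_\theta)$ is within $1/n$ of a fixed pair $(u_0,v)\in V_j\times[\underline v,2\kappa M]$. Fix a cell, put $g=\bar\xi-Zu_0$, and condition on $(\bar\xi,ZP_j)$. Only values with $1/C\le\bar\sigma\le C$ and $\|g\|_n\le C$ are compatible with $\Omega$. For the rest of this step we divide $\bar\xi$, $g$ and $\sqrt v$ by $\bar\sigma$, and we set
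\[
r_\theta=g-\sqrt v\,W_ju/\sqrt{v_\theta},\qquad h(\theta)=(\|r_\theta\|_n^2+\delta_n)^{-N}.
\]
On $\Omega$ we have $\|(Y-X\theta)/\bar\sigma-r_\theta\|_n\le C\delta_n(1+\|r_\theta\|_n)$. Hence
\begin{equation}\label{eq:Fh}
F\ge e^{-o(n)}h\ \text{ on the cell},\qquad F\le e^{o(n)}h\ \text{ at its typical points.}
\end{equation}
Moreover, $\log h$ is $C\sqrt{n/\delta_n}$-Lipschitz in $W_j$.

Choose $e_1,e_2$, orthonormal for $\ip\cdot\cdot_n$, with $g=p_0e_1$, $p_0\ge0$ and $\bar\xi\in{\rm span}(e_1,e_2)$. Put
\[
p=\ip{r_\theta}{e_1}_n,\quad p'=\ip{r_\theta}{e_2}_n,\quad L=\|r_\theta\|_n^2,\quad q=L-p^2,
\]
and call $(p_0,v,p,p',q)$ the \emph{profile} of $\theta$. Let $\mathcal K$ be the compact set of profiles satisfying
\[
0\le p_0\le C',\quad \tfrac1{C'}\le v\le C',\quad p'^2\le q,\quad \tfrac1{C'}\le L\le1-\tfrac1{C'},\quad p_0^2+v\ge1,\quad\sqrt{p^2+p'^2}\ge L .
\]
For a constant $C'$ independent of $\epsilon$, the $\theta$ under consideration satisfy these constraints, the last two up to an error $C\epsilon+o(1)$. The fifth comes from $\Delta\ge0$. The sixth comes from \eqref{eq:stat}, because $\ip{\xi-Zu}{\xi}_n-R_n(\theta)=(\Gamma-Q)/2$.

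Put $y=1+\alpha v/L$ and $2I=\{(p-p_0)^2+q\}/v-1+\log(v/q)$, with $I=\infty$ if $q=0$. We claim that every point of $\mathcal K$ satisfies at least one of
\[
\text{(i) }p'\ne0,\qquad\text{(ii) }yq<v,\qquad\text{(iii) }0<yp<p_0,\qquad\text{(iv) }2I>\alpha\log(1/L).
\]
Suppose that (i) and (ii) fail. Then $|p|\ge L$ and $0<q\le L(1-L)$.

If $p>0$, then $y\le1+\alpha yq/L\le1+\alpha y(1-L)$. If (iii) failed too, we would obtain the contradiction
\[
p_0^2+v\le y^2L\le\frac{L}{\{1-\alpha(1-L)\}^2}\le\frac L{1-2\alpha(1-L)}<1 .
\]
If $p<0$, then $2I\ge(p_0^2+L)/v+\log v-1-\log q$. Using $p_0^2\ge(1-v)_+$ and $\log v\ge1-1/v$, we get $(p_0^2+L)/v+\log v\ge L$. Thus $2I\ge\log(1/L)+2L-1\ge\frac12\log(1/L)$, and (iv) holds. This proves the claim.

We now find, for each point of $\mathcal K$, an open neighborhood $U$ such that the $\theta$ under consideration with profile in $U$ form a negligible set. In case (iv), the Gaussian and chi-square Chernoff bounds show that, for fixed $\theta$, the profile lies in $U$ with probability at most $e^{-nI'}$. Here $I'$ is any number below $I$, provided $U$ is small. The assertion then follows from \eqref{eq:first} and \eqref{eq:Fh}.

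In the other cases we construct $W'$ with the law of $W_j$ such that, for some $c_U>0$ and every $\theta$ in the cell,
\begin{equation}\label{eq:dom}
\E\bigl[h(\theta,W')\one\{\text{the profile under $W'$ is in }U\}\mid W_j\bigr]\le e^{-c_Un}h(\theta,W_j).
\end{equation}
In case (i), let $W'=OW_j$, where $O$ is a uniform orthogonal map fixing $e_1$. Then $h$ and $q$ are unchanged, and \eqref{eq:dom} follows from the exponential bound for spherical caps.

In case (ii), let $P$ be the projection onto $e_1^\perp$. In case (iii), let it be the projection onto $e_1$. For small $\nu>0$, put $\nu'=2\nu-\nu^2$ and $W'=W_j-\nu PW_j+\sqrt{\nu'}PW''$, with $W''$ an independent copy of $W_j$. Let $r,r'$ be the values of $r_\theta$ under $W_j,W'$. Given $r$, the vector $Pr'-\nu Pg$ is Gaussian with mean $(1-\nu)Pr$ and covariance $v\nu'P$. So, for $\phi>0$ and $s=\phi/\{(1-\nu)^2-\phi v\nu'\}>0$,
\[
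\E\bigl[e^{-s\|Pr'-\nu Pg\|^2/2}\mid r\bigr]=(1+sv\nu')^{-{\rm rank}(P)/2}\,e^{-\phi\|Pr\|^2/2}.
\]
Let $\phi_-$ and $\phi$ be lower and upper bounds for $2N/\{n(L+\delta_n)\}$ on $U$. When the profile of $r'$ is in $U$, concavity of the logarithm gives
\[
h(\theta,W')/h(\theta,W_j)\le\exp\{(\phi\|Pr\|^2-\phi_-\|Pr'\|^2)/2\}.
\]
The left side of \eqref{eq:dom} is therefore at most $h(\theta,W_j)\exp(n\sup_U\Psi)$, where
\[
2\Psi=s\|Pr'-\nu Pg\|_n^2-\phi_-\|Pr'\|_n^2-\frac{{\rm rank}(P)}n\log(1+sv\nu').
\]
Let $n\to\infty$ and shrink $U$ to its center, so that $\phi_-$ and $\phi$ tend to $\alpha/L$. Then $s$ tends to $(\alpha/L)(1+2\nu y)+O(\nu^2)$, and $\sup_U\Psi$ tends to
\[
\frac{\nu\alpha}L(yq-v)+O(\nu^2)\ \text{ in case (ii)},\qquad
\frac{\nu\alpha}L\,p(yp-p_0)+O(\nu^2)\ \text{ in case (iii)}.
\]
Both limits are negative for small $\nu$. Choosing $\nu$ and then $U$ proves \eqref{eq:dom}.

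By \eqref{eq:dom} and Lemma \ref{lm:compare}, the part of the cell with profile in $U$ carries at most a fraction $e^{-c_Un/2}$ of $\int_{\rm cell}h\dd\pi_0$, except with probability $3e^{-c_U'n\delta_n}$. This survives a union bound over the cells. By \eqref{eq:Fh}, the typical points in these parts then have total posterior mass at most $e^{-c_Un/2+o(n)}$.

Finally, cover $\mathcal K$ by finitely many such neighborhoods. By compactness, they also cover the profiles that satisfy the last two constraints up to $C\epsilon+o(1)$, once $\epsilon$ is small. Thus $\mathcal O$ is negligible when $\alpha<1/2$.

\medskip\noindent\emph{Step 5: $1/2\le\alpha<(1+\beta)/4$.}
Choose $\eta\in(0,1/2)$ such that $\omega=4\alpha/(1-\eta)$ satisfies $(\omega-1+\eta)(1+2\eta)\le\beta$. Take $\epsilon$ and the events $\mathcal A(E,x)$ from Lemma \ref{lm:annealed}, and put
\[
I(x)=(1-\eta)\frac n8\log\frac1{1-x}.
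\]
For $\theta\in\mathcal O$, let $x$ be $\Gamma/\hat\sigma^2$ rounded down to a multiple of $1/n$. Then $AK/(2Mn)\le x\le1-\rho/M$ and $F\le Ce^{\omega I(x)}$.

Lemma \ref{lm:sparse} gives $\theta'$ with support $S$ of size at most $(1+\eta)m+2$. For the corresponding $u'$, the linear parts of $\Gamma$ and $\Delta$ are unchanged, and $\|u-u'\|^2+Q(u-u')\le C_\eta\Gamma/A$. Since $\|u\|^2+Q\le C\Gamma$, the values of $\Gamma,Q,\Delta$ at $u$ and $u'$ differ by at most $C_\eta\Gamma/\sqrt A$. So, for large $A$, both $\mathcal A({\rm span}(u),x)$ and $\mathcal A(E_S,x)$ occur, where $E_S=\Sigma^{1/2}(\R^S+\R\theta^*)$.

By Lemma \ref{lm:annealed} and a union bound over $S$ and $x$, there is $C'_\eta$ such that, with probability $1-O(1/n)$, no event $\mathcal A(E_S,x)$ with $I(x)\ge|S|(\log d+C'_\eta)+C'_\eta K$ occurs. In that case every $\theta\in\mathcal O$ satisfies
\[
AK/(32M)\le I(x)\le(1+2\eta)m\log d+C_\eta K .
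\]
For fixed $\theta$, sum over the at most $n$ values of $x$ in this range, and apply Lemma \ref{lm:annealed} to ${\rm span}(u)$:
\[
\sum_xCe^{\omega I(x)}\,\PP\{\mathcal A({\rm span}(u),x)\}\le n\,d^{\beta m}\exp\Bigl\{C_\eta K-\frac{\eta AK}{32M}\Bigr\}.
\]
Since $\int d^{\beta m}\dd\pi_0\le e^K$, \eqref{eq:first} shows that $\mathcal O$ is negligible for large $A$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:half}]
Take $\beta=0$. Since $e^{\lambda x}\le1+e^\lambda x$ on $[0,1]$, we have $\Lambda\le e^\lambda\bar m$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:student}]
Directly, $H(\theta^*)\le C\|\theta^*\|_0\log(d+\|\theta^*\|_\infty)$. Choose $\beta\ge0$ with $4\alpha<1+\beta<\gamma$, and put $\ell=\lambda+\beta\log d$. Under $\pi_1$, the variable $y=\sqrt n|\theta_1|$ satisfies $\E y\le Cd^{-\gamma/3}$ and $\PP(y>1/\ell)\le C\ell^3d^{-\gamma}$. Hence
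\[
\Lambda\le d\,\{\E e^{\ell\min(1,y)}-1\}\le C\ell d^{1-\gamma/3}+C\ell^3e^\lambda d^{1+\beta-\gamma}=O(\log d).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Put $\bar\gamma=\max\{2,\gamma\}$, $d'=\lceil d^{\gamma/\bar\gamma}\rceil$ and $L=\log d'$, so that $\alpha>\bar\gamma/4$. Define
\[
\Phi(h,\nu)=\max_{|z|\le1}\Bigl[1-z^2+\frac{\{\alpha(h+z)+\nu h\}^2}{\alpha+\nu}\Bigr],\qquad h_0=\sqrt{\bar\gamma/\alpha}-1\in(0,1).
\]
At $(h_0,0)$, the derivative of the bracket in $z$ is at least $2(\sqrt{\alpha\bar\gamma}-1)>0$ on $[-1,1]$. So the maximum is attained at $z=1$ for all nearby $(h,\nu)$. Thus $\Phi(h_0,0)=\bar\gamma$ and $\partial_\nu\Phi(h_0,0)=h_0^2-1<0$. We can therefore fix $\nu>0$, and then $h>h_0$, with
\begin{equation}\label{eq:choice}
\Phi(h,\nu)<\bar\gamma<\alpha(1+h)^2 .
\end{equation}

Let $Y_i,Y_i',G_{ij}$ be independent $N(0,1)$ variables, let $B\ge1$ be a large constant, and put $\ell_n=h\sqrt{2L/n}$. The design is
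\[
X_{ij}=G_{ij}+\ell_n(Y_i+BY_i')\quad(j\le d'),\qquad X_{ij}=0\quad(j>d').
\]
With $T=\ell_n\sum_{j\le d'}\theta_j$ and $S=\sum_{j\le d'}\theta_j^2$, we have $R(\theta)=(1-T)^2+B^2T^2+S\ge1/2$. So both assumptions hold. Take $\theta^*=0$. We work on an event of probability tending to one on which the following hold: $\|Y\|_n$ and $\|Y'\|_n$ tend to $1$; $\ip Y{Y'}_n$ tends to $0$; the column bound in \eqref{eq:E1} holds; and
\[
z_j=\frac{G_{\cdot j}^\top Y}{\|Y\|\sqrt{2L}}\in[-1,1]\quad\text{for all }j\le d'.
\]
The $z_j$ are i.i.d.\ $N(0,1/(2L))$, and on this event $\ip{Y}{X_{\cdot j}}_n=\sqrt{2L/n}\,\{h+z_j+o(1)\}$ uniformly in $j\le d'$.

\medskip\noindent\emph{The numerator.}
Let $0<c\le B^{-2}$ and $\mathcal D=\{R\le1+c\}$. On $\mathcal D$ we have $S-2T\le c$ and $\|u\|^2=S+(1+B^2)T^2\le6/B^2$. Fix a small $\eta>0$. If $B$ is large, each of the following three parts of $\mathcal D$ contributes $O_\PP(1)$ to $\int F\dd\pi_0$.
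\begin{itemize}
\item Where $\Gamma\le0$, we have $F\le1$.
\item Where $Q<(1-\eta)\|u\|^2$, we have $\Gamma\le2\hat\sigma\sqrt Q\le C/B$, so $F\le e^{Cn/B}$. For fixed $\theta$, this event has probability at most $e^{-\eta^2n/4}$.
\item Where $\Gamma>\eta$, the residual $r=Y-X\theta$ satisfies $\|r-(1-T)Y\|_n\ge\eta/3$. Given $Y$, it is $N((1-T)Y,vI_n)$ with $v\le6/B^2$, so its density there is at most $(2\pi v)^{-n/2}e^{-n\eta^2/(18v)}$. The ball $\{\|r\|_n^2\le y\}$ has volume at most $(Cy)^{n/2}$, so the computation in \eqref{eq:smallball} gives $\int_{\|r\|_n^2\le2}F\dd r\le e^{Cn}$. The product of the two bounds is at most one for large $B$.
\end{itemize}
On the rest of $\mathcal D$, \eqref{eq:F} gives $\log F\le\alpha'n\{2\ip Y{X\theta}_n-(1-\eta)S\}/2$ with $\alpha'=\alpha(1+2\eta)$. Also $\one_{\mathcal D}\le e^{\nu n(c-S+2T)/2}$. Therefore
\[
\int_{\mathcal D}F\dd\pi_0\le O_\PP(1)+e^{\nu cn/2}\prod_{j\le d'}\int e^{w_j\sqrt nx-\alpha''nx^2/2}\,\pi_1({\rm d}x),
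\]
where $\alpha''=\alpha'(1-\eta)+\nu$ and $w_j=\sqrt{2L}\{\alpha'(h+z_j)+\nu h+o(1)\}$. Split each integral at $|x|=n^{-2}$. By symmetry and \eqref{eq:index}, it is at most
\[
1+O(L/d)+e^{-\{\bar\gamma-o(1)\}L}\,e^{w_j^2/(2\alpha'')} .
\]
Integration over $z_j\in[-1,1]$ and Markov's inequality give
\[
\sum_{j\le d'}e^{w_j^2/(2\alpha'')}=O_\PP\bigl(e^{\{\Phi(h,\nu)+O(\eta)+o(1)\}L}\bigr).
\]
By \eqref{eq:choice}, the logarithm of the product is $O_\PP(L)$ for small $\eta$. Hence $\int_{\mathcal D}F\dd\pi_0\le e^{\nu cn/2+o_\PP(n)}$.

\medskip\noindent\emph{The denominator.}
Fix a small $\epsilon>0$. With probability tending to one, more than $n$ of the $z_j$ exceed $1-\epsilon$. Let $\theta^\circ$ equal $(1+h)\sqrt{2L/n}$ on the first $\lfloor\epsilon n/L\rfloor$ such indices, and zero elsewhere. The components of the $G_{\cdot j}$ orthogonal to $Y$ are independent of this selection. So, up to $o_\PP(1)$,
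\[
\ip Y{X\theta^\circ}_n\ge2\epsilon(1+h)(1+h-\epsilon),\qquad\|X\theta^\circ\|_n^2=2\epsilon(1+h)^2+O(B^2\epsilon^2).
\]
Also $H(\theta^\circ)\le\{\bar\gamma+o(1)\}\epsilon n$, and $R_n(\theta^\circ)\ge1/2$ for small $\epsilon$. By Lemma \ref{lm:denom} and \eqref{eq:F},
\[
n^{-1}\log D\ge\epsilon\{\alpha(1+h)^2-\bar\gamma\}-O(B^2\epsilon^2)-o_\PP(1).
\]
For small $\epsilon$, this exceeds a constant $c'>0$ that does not depend on $c$. Taking $c=\min\{B^{-2},c'/\nu\}$ proves the theorem.
\end{proof}

\subsection{Proofs for Section \ref{sc:reg}}

\begin{proof}[\bf Proof of Corollary \ref{cor:regular}]
The first statement is Corollary \ref{cor:student} with $\alpha=1$. For the second, note that $\bar m\le dn\tau^2=O(1)$, $\pi_1\{|x|>n^{-2}\}\le\tau^3n^6$ and $\varphi(2)\ge\tau^3/C$. So \eqref{eq:index} holds.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:slab}]
We have $\bar m\le d(p+nv_0)\le2$ and $H(\theta^*)\le C(\|\theta^*\|_0\log d+\|\theta^*\|^2)$. For $\alpha<1/2$, apply Corollary \ref{cor:half}. For $\alpha<\gamma/4$, take $\beta=\gamma-1$ and $\ell=\lambda+\beta\log d$; then $\Lambda\le d(pe^\ell+C\ell\sqrt{nv_0})=O(\log d)$. Finally, \eqref{eq:index} holds because the spike gives mass at most $2e^{-d/(2n^3)}$ to $\{|x|>n^{-2}\}$.
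\end{proof}

\subsection{Useful lemmas}

Assumption \ref{as:response} gives $\E\exp\{-(Y_1-X_1^\top\theta)^2/y\}\le C\sqrt y$. By Markov's inequality,
\begin{equation}\label{eq:tensor}
\PP\{R_n(\theta)\le y\}\le(Cy)^{n/2}\qquad\text{for all }\theta\text{ and }y>0 .
\end{equation}
We also use the following two published results.
\begin{itemize}
\item (Strassen \cite{Str}.) Let $\mathsf P,\mathsf Q$ be laws on a Polish space and $\mathcal R$ a closed relation on it. If $\mathsf P(S)\le\mathsf Q(\mathcal R(S))+\epsilon$ for all closed $S$, then some coupling of $\mathsf P$ and $\mathsf Q$ gives $\mathcal R$ probability at least $1-\epsilon$.
\item (Pinelis \cite{Pin}.) Independent centered vectors in a Hilbert space with $\|y_i\|\le l_i$ satisfy $\PP(\|\sum y_i\|\ge x)\le2\exp\{-x^2/(2\sum l_i^2)\}$.
\end{itemize}

\begin{lemma}\label{lm:couple}
For every subspace $V\subset\R^d$ there is, on an enlarged probability space, a vector $W\sim N(0,P_V^\perp)$ independent of $(\bar\xi_1,P_VZ_1)$ such that
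\[
\PP\bigl(\|P_V^\perp Z_1-W\|>7\sqrt{\log n}\bigr)\le n^{-3}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf G=N(0,P_V^\perp)$. Let $\mathsf P$ be the law of $(\bar\xi_1,P_VZ_1,P_V^\perp Z_1)$, and let $\mathsf Q$ be the product of the law of $(\bar\xi_1,P_VZ_1)$ with $\mathsf G$. Relate two triples if their first two entries agree and their last entries are within $7\sqrt{\log n}$.

For a closed set $S$, let $\mathcal T$ be the set of pairs $(y,z)$ whose section $S_{y,z}$ has $\mathsf G$-measure at least $n^{-6}$. By Gaussian isoperimetry, the $7\sqrt{\log n}$-enlargement of such a section has measure at least $1-n^{-6}$. Hence
\[
\mathsf Q(\mathcal R(S))\ge\PP\{(\bar\xi_1,P_VZ_1)\in\mathcal T\}-n^{-6}.
\]
The variable $\bar\xi_1$ takes at most $3n^2$ values, and $P_VZ_1$ is independent of $P_V^\perp Z_1$. A union bound over these values gives
\[
\mathsf P(S)\le\PP\{(\bar\xi_1,P_VZ_1)\in\mathcal T\}+3n^2\cdot n^{-6}.
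\]
Strassen's theorem now applies.
\end{proof}

\begin{lemma}\label{lm:decouple}
The objects $\zeta$, $V_j$, $W_j$, $j(u)$ and $\Omega$ described at the start of the proof of Theorem \ref{thm:main} exist.
\end{lemma}

\begin{proof}
Put $l=7\sqrt{\log n}$, $V_0=\{0\}$ and $V_1={\rm span}(\mu)$. Given $V_j$, apply Lemma \ref{lm:couple} independently to each observation to obtain the rows $W_{j,i}$ of $W_j$. Let $T_{j,i}$ be $P_j^\perp Z_i-W_{j,i}$ if this vector has norm at most $l$, and zero otherwise. The operator $S_j=\E T_{j,1}T_{j,1}^\top$ on $V_j^\perp$ has trace at most $l^2$. For $j\ge1$, obtain $V_{j+1}$ by adding its $J$ leading eigenvectors to $V_j$. Then
\[
u^\top S_ju\le l^2\|(P_{j+1}-P_j)u\|^2+l^2\|u\|^2/J .
\]
Let $j(u)$ be the first $j\in\{1,\dots,J\}$ with $\|(P_{j+1}-P_j)u\|^2\le\|u\|^2/J$. It exists by orthogonality, and $u^\top S_{j(u)}u\le C\delta_n^2\|u\|^2$. Put $\zeta=W_0^\top\bar\xi/\|\bar\xi\|$, with any fixed unit vector in place of $\bar\xi/\|\bar\xi\|$ if $\bar\xi=0$.

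Outside an event of probability $C/n+\PP(\hat\sigma^2>M)$, all of the following hold:
\begin{itemize}
\item no $T_{j,i}$ has been truncated;
\item \eqref{eq:E1} holds, by chi-square tails, \eqref{eq:tensor} and $\PP(\max_i|\xi_i|>n)\le M/n$;
\item $n^{-1}\sum_iT_{j,i}T_{j,i}^\top$ is within $\delta_n^2$ of $S_j$ in Frobenius norm for all $j$, by Pinelis' inequality;
\item $\|P_J\zeta\|\le n^{1/4}$, and $|Q(u)-\|u\|^2|\le\delta_n\|u\|^2$ on $V_J$.
\end{itemize}
These imply the first part of \eqref{eq:E3}.

For \eqref{eq:E2}, put $y_i=\bar\xi_iT_{0,i}$. We have $\E\bar\xi_1W_{0,1}=0$. The events $\{|\xi_1|>n\}$ and $\{T_{0,1}\text{ is truncated}\}$ have probability $O(n^{-2})$. H\"older's inequality with exponents $(2,4,4)$, applied in each direction, therefore gives $\|\E y_1-\mu\|\le C/\sqrt n$. An independent copy of the sample satisfies $\|\sum_i(y_i'-\E y_1)\|\le Cl\sqrt n$ and $\|\bar\xi'\|_n\le C$ with probability at least $1/2$. Attach random signs to $y_i-y_i'$, whose norm is at most $l(|\bar\xi_i|+|\bar\xi_i'|)$, and apply Pinelis' inequality conditionally on both samples. This yields
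\[
\PP\Bigl\{\Bigl\|\sum_i(y_i-\E y_1)\Bigr\|>Cl\sqrt{nt},\ \bar\sigma^2\le2M\Bigr\}\le4e^{-t}.
\]
Define $\Omega$ by removing this event as well. On $\Omega$,
\[
\|Z^\top\bar\xi/n-\mu-\bar\sigma\zeta/\sqrt n\|\le C\sqrt{K/n},
\]
and \eqref{eq:E2} follows from $\|\xi-\bar\xi\|_n\le1/n$.

For the second part of \eqref{eq:E3}, expand $\|g_u\|_n^2=\bar\sigma^2-2\ip{\bar\xi}{ZP_ju}_n+Q(P_ju)$. Then use the last display, the last item of the list, and $\mu\in V_j$.
\end{proof}

\begin{lemma}\label{lm:denom}
Suppose that $\max_l\|X_{\cdot l}\|_n^2\le4M$, $\bar m\le d/2$, $n\ge4$ and $\|\theta^\circ\|_1\le C_1/2$. Then
\[
\log D\ge\log F(\theta^\circ)-H(\theta^\circ)-2\bar m-\frac{4MN(\|\theta^\circ\|_0+2\bar m)}{nR_n(\theta^\circ)} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal I=[-n^{-1/2},n^{-1/2}]$, so that $\pi_1(\mathcal I)\ge1-\bar m/d$. Consider the product law that is uniform on $\theta_j^\circ+\mathcal I$ on the support of $\theta^\circ$, and equals $\pi_1(\cdot\mid\mathcal I)$ elsewhere. It is carried by $\mathcal B$, has mean $\theta^\circ$, and has total variance at most $(\|\theta^\circ\|_0+2\bar m)/n$. Its density with respect to $\pi_0$ is at most $e^{H(\theta^\circ)+2\bar m}$. Apply Jensen's inequality to $x\mapsto(x+b_n)^{-N}$.
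\end{proof}

\begin{lemma}\label{lm:shrink}
For each $\nu\in(0,1/2]$ there is $C_\nu$ such that, on $\Omega$,
\[
\Pi_{n,\alpha}\bigl\{R_n(\theta)\le2M,\ (1-\nu)Q>\Gamma+C_\nu(m_2+K)/n\bigr\}\le e^{-K}.
\]
\end{lemma}

\begin{proof}
With $\mathcal I$ as above, draw $\theta'$ given $\theta$ with independent coordinates, as follows.
\begin{itemize}
\item If $\theta_j^*\ne0$, take $\theta_j'$ uniform on $(1-\nu)\theta_j+\nu\theta_j^*+\mathcal I$.
\item If $\theta_j^*=0$ and $\theta_j\notin\mathcal I$, take $\theta_j'=(1-\nu)\theta_j$.
\item If $\theta_j^*=0$ and $\theta_j\in\mathcal I$, keep $\theta_j$ with probability $1-\nu$, and otherwise redraw it from $\pi_1(\cdot\mid\mathcal I)$.
\end{itemize}
Write $\E'$ for the expectation over $\theta'$. Then $\E'\theta'=(1-\nu)\theta+\nu\theta^*$. Both $n\sum_j{\rm Var}'(\theta_j')$ and $\E'm_2(\theta')$ are at most $m_2(\theta)+3K$. Moreover, $\|\theta'\|_1\le(1-\nu)\|\theta\|_1+\nu C_1/2+d/\sqrt n$, so $\mathcal B$ is preserved.

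We next bound the image of $\pi_1$ in each coordinate. Suppose that $\theta_j^*=0$. The restriction of $\pi_1$ to $\mathcal I$ is invariant. By monotonicity of $\varphi$, the rest is mapped to a density at most $2\varphi$ on $\{|x|>n^{-1/2}/2\}$. So the image has $\pi_1$-density at most $\exp\{5\min(1,nx^2)\}$.

Suppose that $\theta_j^*\ne0$. The image has Lebesgue density at most $\sqrt n/2$. At $|x|\ge1+|\theta_j^*|$ its density is at most $2\varphi(x)$, because all preimages of $x$ have modulus at least $|x|$. So its $\pi_1$-density is at most $\sqrt n/\varphi(1+|\theta_j^*|)$. Multiplying over the coordinates,
\[
\int_{\mathcal B}\E'\bigl[F(\theta')e^{-5m_2(\theta')}\bigr]\pi_0({\rm d}\theta)\le e^KD .
\]

Expanding the square gives
\[
R_n(\theta)-\E'R_n(\theta')\ge\nu\{(1-\nu)Q-\Gamma\}-4M(m_2+3K)/n .
\]
By Jensen's inequality, the integrand above is at least
\[
F(\theta)\exp\Bigl[N\,\frac{R_n(\theta)-\E'R_n(\theta')}{R_n(\theta)+b_n}-5(m_2+3K)\Bigr].
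\]
On the set in the statement this is at least $e^{2K}F(\theta)$, if $C_\nu$ is large.
\end{proof}

The next lemma is Maurey's sampling argument \cite{Pis}, modified to preserve two linear forms exactly.

\begin{lemma}\label{lm:sparse}
On $\Omega$, for every $\theta$ and $\eta\in(0,1]$ there is $\theta'$ with $\|\theta'\|_0\le(1+\eta)m_1(\theta)+2$ and
\[
\ip\mu{u-u'}=\ip\xi{Z(u-u')}_n=0,\qquad\|u-u'\|^2+Q(u-u')\le\frac{Cm_1(\theta)}{\eta n}.
\]
\end{lemma}

\begin{proof}
The two linear forms define a $2\times d$ matrix acting on $\theta-\theta'$. Among its columns, choose a basis of the column space of maximal volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. So the $j$th coordinate vector can be changed at the (at most two) basis indices into a vector $f_j$ of the kernel with $\|f_j\|_1\le3$.

Round each $\theta_j\in\mathcal I$ independently and without bias to $\tilde\theta_j\in\{0,{\rm sign}(\theta_j)n^{-1/2}\}$, and put $\tilde\theta_j=\theta_j$ otherwise. Then $\E\|\tilde\theta\|_0=m_1$ and $\sum_j{\rm Var}(\tilde\theta_j)\le m_1/n$. Put
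\[
\theta'=\theta+\sum_j(\tilde\theta_j-\theta_j)f_j .
\]
It differs from $\tilde\theta$ in at most two coordinates, and $\|u-u'\|^2+Q(u-u')$ has mean at most $45Mm_1/n$. By Markov's inequality, with $C=135M$, the two required bounds fail with probabilities at most $1/(1+\eta)$ and $\eta/3$. These sum to less than one.
\end{proof}

\begin{lemma}\label{lm:iso}
For each $B\ge1$ there is $\kappa_B$ such that, for every subspace $E$ of dimension at most $n/2$, with probability at least $1-e^{-Bn}$,
\[
\kappa_B^{-1}\|u\|^2\le Q(u)\le\kappa_B\|u\|^2\qquad\text{for all }u\in E .
\]
\end{lemma}

\begin{proof}
Gaussian concentration of the operator norm gives $Q\le C_B^2\|\cdot\|^2$ on $E$, except with probability $e^{-Bn}/2$. A $(y/C_B)$-net of the unit sphere of $E$ has at most $(3C_B/y)^{n/2}$ points. Each of them has $Q\le4y^2$ with probability at most $(Cy)^n$. Take $y$ small.
\end{proof}

\begin{lemma}\label{lm:typical}
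There are $\rho,\kappa>0$ such that $\rho\le R_n(\theta)\le2M$ and $\|u\|^2\le\kappa Q(u)$ outside a negligible set.
\end{lemma}

\begin{proof}
If $R_n(\theta)>2M$, then $F\le(2/3)^N$, so these $\theta$ are negligible. Next, $F\le(2M)^Nb_n^{-a-1}R_n(\theta)^{1-\alpha n/2}$. Summing \eqref{eq:tensor} over dyadic levels gives, for $\rho\le1$,
\begin{equation}\label{eq:smallball}
\E[\one_\Omega F(\theta)\one\{R_n(\theta)\le\rho\}]\le e^{Cn}\rho^{(1-\alpha)n/2}.
\end{equation}
For $\alpha<1$, take $\rho$ small and use \eqref{eq:first}.

For $\alpha=1$ we have $\beta>3$, so $\pi_0(m_1\log d>C'n)\le e^{K-3C'n}$. For a large constant $C'$, \eqref{eq:first} and \eqref{eq:smallball} show that the $\theta$ with $R_n(\theta)\le\rho$ and $m_1\log d>C'n$ are negligible. For any other $\theta$ with $R_n(\theta)\le\rho$, Lemma \ref{lm:sparse} gives $\theta'$ with $R_n(\theta')\le2\rho$. Its vector $u'$ lies in one of $e^{(2C'+3)n}$ fixed subspaces of the range of $\Sigma^{1/2}$, each of dimension at most $n/2$. Apply Lemma \ref{lm:iso} to all of them with $B=2C'+4$; then $\|u'\|\le C$. By \eqref{eq:tensor} on a $(\sqrt\rho/C)$-net, a given subspace contains such a $u'$ with probability at most $(C/\sqrt\rho)^{n/2}(C\rho)^{n/2}$. This is at most $e^{-Bn}$ for small $\rho$.

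Finally, $F\le e^{Cn}$ where $R_n(\theta)\ge\rho$, and $\PP\{\|u\|^2>\kappa Q(u)\}\le(e/\kappa)^{n/2}$. Take $\kappa$ large and use \eqref{eq:first}.
\end{proof}

\begin{lemma}\label{lm:compare}
Let $W,W'$ be standard Gaussian vectors of the same dimension, with any joint law, and let $\varpi$ be a finite measure. Let $f\ge0$ and $h>0$ satisfy $\E[f(\theta,W')\mid W]\le h(\theta,W)$ for all $\theta$. Suppose that $h$ is $\varpi$-integrable and that every $\log h(\theta,\cdot)$ is $\ell$-Lipschitz. Then, for $y>0$,
\[
\PP\Bigl\{\int f(\theta,W)\dd\varpi>e^y\int h(\theta,W)\dd\varpi\Bigr\}\le e^{-y/2}+2e^{-y^2/(32\ell^2)} .
\]
\end{lemma}

\begin{proof}
We may replace $W$ by $W'$ in the event. By the conditional Markov inequality, $\int f(\theta,W')\dd\varpi\le e^{y/2}\int h(\theta,W)\dd\varpi$ except with probability $e^{-y/2}$. The function $\log\int h(\theta,\cdot)\dd\varpi$ is $\ell$-Lipschitz. By Gaussian concentration, its value at $W$ exceeds its value at $W'$ by more than $y/2$ with probability at most $2e^{-y^2/(32\ell^2)}$.
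\end{proof}

\begin{lemma}\label{lm:annealed}
For each $\eta\in(0,1)$ there are $\epsilon>0$ and $C_\eta$ with the following property. Let $E\subset\R^d$ be a subspace of dimension $k$, and let $0<x\le1-\rho/M$. Let $\mathcal A(E,x)$ be the event that $\Omega$ occurs and some $u\in E$ satisfies
\[
\Gamma(u)\ge(1-2\epsilon)x\hat\sigma^2,\qquad Q(u)\le(1+2\epsilon)x\hat\sigma^2,\qquad\Delta(u)\ge-2\epsilon x\hat\sigma^2 .
\]
Then $\PP\{\mathcal A(E,x)\}\le e^{C_\eta(k+K)}(1-x)^{(1-\eta)n/8}$.
\end{lemma}

\begin{proof}
We may assume $k\le n/2$, since otherwise the bound exceeds one. Let $\nu$ be a small multiple of $\eta$, and let $\epsilon\le\nu$.

\emph{The case $x\le\nu^2$.} By the standard bound for the least singular value, $\sqrt Q\ge(1-\nu)\|\cdot\|$ on $E$, except with probability $e^{k/2-\nu^2n/4}\le e^k(1-x)^{n/8}$. On that event, \eqref{eq:id} and \eqref{eq:E2} show that $\mathcal A(E,x)$ implies
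\[
\|P_E\zeta\|\ge(1-C\nu)\sqrt{nx}/2-C\sqrt K,\quad\text{hence}\quad\|P_E\zeta\|^2\ge(1-C\nu)nx/4-CK/\nu .
\]
Conclude using $\PP(\chi_k^2\ge y)\le\nu^{-k/2}e^{-(1-\nu)y/2}$ and $-\log(1-x)\le(1+\nu)x$.

\emph{The case $x>\nu^2$.} By Lemma \ref{lm:iso}, outside an event of probability at most $(\rho/M)^{n/8}$, we may assume that $\|u\|\le C$ and that $\Gamma,Q,\Delta$ are $C$-Lipschitz on this ball of $E$. An $\epsilon$-net has at most $(C/\epsilon)^k$ points. It therefore suffices to treat a fixed $u$ with $\|u\|\le C$ and the event
\[
\Gamma\ge x\hat\sigma^2-C\epsilon,\qquad Q\le x\hat\sigma^2+C\epsilon,\qquad\Delta\ge-C\epsilon .
\]
Take $(q,w)=(2/3,\,3x/4)$ if $x\le3/4$, and $(q,w)=(1,x)$ otherwise. Then
\[
\|q\xi-Zu\|_n^2=q^2\hat\sigma^2-q\Gamma+(1-q)Q\le(1-w)q^2\hat\sigma^2+C\epsilon .
\]
With $j=j(u)$, put $z=\{g_u-(1-q)\bar\xi\}/\bar\sigma$ and $v=\|P_j^\perp u\|^2/\bar\sigma^2$. We have the identity
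\[
\bar\sigma^2\|z\|_n^2=q\|g_u\|_n^2-q(1-q)\bar\sigma^2+(1-q)\|g_u-\bar\xi\|_n^2 .
\]
Together with \eqref{eq:E3}, the last two displays give
\[
\|z\|_n^2+qv\ge q^2-C\epsilon,\qquad\|z-W_ju/\bar\sigma\|_n^2\le(1-w)q^2+C\epsilon .
\]
Condition on $(\bar\xi,ZP_j)$, which determines $z$ and $v$; then $W_ju/\bar\sigma\sim N(0,vI_n)$. Apply Chernoff's bound with parameter $y=1/\{(1-w)q^2\}-1/q\in[0,C]$. When the first inequality holds, the second has conditional probability at most $e^{n(\Psi+C\epsilon)/2}$, where
\begin{align*}
\Psi&=y(1-w)q^2-\log(1+yv)-\frac{y(q^2-qv)}{1+yv}\\
&\le y(1-w)q^2+q-1-\log(q+yq^2)=qw+\log(1-w).
\end{align*}
Here we maximized over $1+yv>0$.

Finally, $qw+\log(1-w)\le\frac14\log(1-x)$. For $x>3/4$ this holds because $\frac34\log4>1$. For $x\le3/4$, the right side minus the left vanishes at zero and has derivative
\[
\frac{x(5-6x)}{4(4-3x)(1-x)}\ge0 .
\]
So the probability for fixed $u$ is at most $e^{C\epsilon n}(1-x)^{n/8}$. Choosing $\epsilon$ with $C\epsilon\le\eta\nu^2/8$ completes the proof.
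\end{proof}

\end{document}
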